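\documentclass[conference,twocolumn,10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Scaling Laws for Molecular Communication\\ with an Unknown Delay Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study point-to-point molecular communication with $m$ indistinguishable molecules and a fixed number $t$ of time slots, when neither terminal knows the first arrival time distribution. Its first $t$ probabilities are known only to lie in a compact set with nonempty interior, throughout which a delay of at most $n_0$ slots has probability bounded away from zero. We show that, as $m\to\infty$, the lower and upper limits of capacity divided by $\log m$ are both
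\[
\frac{t}{3+\sqrt2}+O(n_0+1),
\]
where the implied constant is absolute. For a known generic distribution the limit is $t/2$. Thus any fixed uncertainty of this kind, however small, reduces the pre-log per slot of a long session from $1/2$ to $0.2265\ldots$. The lower bound is achieved by releases that grow geometrically and then level off. For $n_0=0$ and $t=1,2,3$, the exact pre-logs are $0$, $1/3$ and $1/2$.
\end{abstract}

\section{Introduction}

A molecular transmitter conveys a message by choosing when to release molecules, each of which reaches the receiver after a random delay. Eckford and Chae \cite{eck14} asked how the capacity of this channel scales with the number of time slots $t$ and the number of molecules $m$. One of their results is that capacity is $\Theta(\log m)$ for fixed $t$. They assume very little about the delay: it is causal, and its cdf satisfies $F_N(n_0)\ge c$ for some $n_0$ and some $c>0$.

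The code behind that result, however, depends on the delay distribution. It encodes the message in the size of a single burst, and the decoder uses the exact fraction of molecules that is expected to arrive. This suggests a question. What is the scaling law if the hypothesis $F_N(n_0)\ge c$ is all that the terminals know?

Later capacity results for molecular timing and intensity channels \cite{rose16,far16,far20} also take the propagation law as known; see \cite{goh16} for a survey. Detectors and codes that need no channel state were designed in \cite{jam18,jam17}, for links with negligible intersymbol interference. In wireless communication, Walk, Jung and Hassibi \cite{walk18} signal through an unknown convolution by modulating the zeros of the input polynomial. They assume a finite impulse response and observe the whole convolution, so there are more observations than unknown taps. A similar surplus of observations gives the pre-log of noncoherent block fading \cite{zhe02}.

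Diffusion leaves no such surplus. The delay is unbounded, so $t$ observations involve $t$ unknown probabilities, and the mean output of a generic input can be moved in every direction by perturbing them. One might therefore expect capacity of order $\log\log m$, as in the fading channels of \cite{lap03,lap05,koch08}. This is wrong already for two slots. Let $p_0$, the probability of zero delay, be bounded below. A first burst of $m^{2/3}$ molecules measures $p_0$ to accuracy $m^{-1/3}$, and causes unknown interference of order $m^{2/3}$. A second burst of order $m$ can then be read with error of order $m^{2/3}$, which leaves about $m^{1/3}$ distinguishable messages.

We determine how far this effect goes. For any full-dimensional uncertainty set satisfying the hypothesis of \cite{eck14}, the pre-log is $\kappa t+O(n_0+1)$, where
\begin{equation}
\label{eqn:kappa}
\kappa=\frac{1}{3+\sqrt2}=0.2265\ldots .
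\end{equation}
To our knowledge, this pre-log has not been studied before. Inputs whose levels are increasing powers of the budget were used in \cite{lap05,koch08} to obtain double-logarithmic rates. Here they give logarithmic rates, and the profile of the exponents determines the constant. The main difficulty is the converse: a transmitter might hide from the unknown channel by choosing inputs whose convolution matrices have unusually small minors. We show that there are too few such inputs to matter.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} proves the scaling law. Section~\ref{sec:short} gives exact pre-logs for short sessions, and shows that schemes which open with a full-strength burst have pre-log zero.

\section{Model and notation}
\label{sec:model}

All vectors have length $t$ and are indexed from $0$, unless stated otherwise. We identify $x$ with the polynomial $\sum_j x_jz^j$, and put $x_j=0$ for $j<0$. The product of $x$ and $p$ modulo $z^t$ is written $x*p$. Thus $x*p=T(x)p$, where $T(x)=(x_{j-k})_{0\le j,k<t}$. Logarithms are to base $2$.

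\subsection{Molecular communication with unknown delays}

The channel is that of \cite{eck14}. The transmitter releases $X_j$ molecules in slot $j$, with $\sum_jX_j\le m$. The molecules undergo i.i.d.\ nonnegative integer delays and are absorbed on arrival. The receiver sees the number $Y_j$ of arrivals in slot $j$, for $0\le j<t$. Only the probabilities $p_k$ of the delays $k<t$ matter. Given $X=x$ and $p$,
\begin{equation}
\label{eqn:moments}
E[Y]=x*p,\qquad \mathrm{Var}(Y_j)\le \sum_{i\le j}x_i .
\end{equation}

Fix $0\le n_0<t$ and $0<c<1$. An \emph{uncertainty set} is a compact set $\cQ$, with nonempty interior in $\R^t$, contained in
\[
\Big\{p\ge0:\ \sum_{k<t}p_k\le1,\ \sum_{k\le n_0}p_k\ge c\Big\}.
\]
This whole set is one example. A small closed ball around a discretized L\'evy or inverse Gaussian distribution is another, with $n_0=0$. A smooth family with fewer than $t$ parameters is not an uncertainty set, and our upper bounds do not apply to it.

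The vector $p\in\cQ$ is constant during the session and is revealed to neither terminal. Define
\[
C_{\cQ}(m)=\sup_{P_X}\ \inf_{\pi}\ I(X;Y),
\]
where $p$ is drawn independently of $X$ from a distribution $\pi$ on $\cQ$. A \emph{universal code} is a codebook together with a single decoder. Its error probability is the worst case over codewords and over $p\in\cQ$. By Fano's inequality, a universal code of size $M$ and error probability $\epsilon$ satisfies
\begin{equation}
\label{eqn:fano}
(1-\epsilon)\log M-1\le C_{\cQ}(m).
\end{equation}
Our lower bounds construct universal codes with $\epsilon\to0$, so the results also hold in this operational sense.

\subsection{Scaling notation}

We let $m\to\infty$ with $t$ fixed. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ for $f=\Theta(g)$. From here on, implied constants and constants named $C$ may depend on $t$, $\cQ$ and fixed exponents, but not on $m$ or on the input. The lower and upper \emph{pre-logs} are
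\[
d^-=\liminf_{m\to\infty}\frac{C_{\cQ}(m)}{\log m},\qquad
d^+=\limsup_{m\to\infty}\frac{C_{\cQ}(m)}{\log m}.
\]

\subsection{Confusion cells}

For a real vector $x\ge0$, let $\sigma_j(x)=(1+\sum_{i\le j}x_i)^{1/2}$, and define
\begin{align*}
\cB(x)&=\prod_j[-\sigma_j(x),\sigma_j(x)],\\
\cK(x)&=T(x)[-1,1]^t+\cB(x).
\end{align*}
The cell $\cK(x)$ accounts for both the unknown delay distribution and the counting noise. It is a sum of $2t$ segments. By the zonotope volume formula \cite{she74}, its volume is $2^t$ times the sum of the absolute values of the $t\times t$ minors of $[\,T(x)\ \ \mathrm{diag}(\sigma_j(x))\,]$. Hence $\mathrm{vol}\,\cK(x)\asymp V(x)$, where
\begin{equation}
\label{eqn:V}
V(x)=\max_{|J|=|J'|}\big|\det T(x)_{J,J'}\big|\prod_{j\notin J}\sigma_j(x).
\end{equation}
Here $J$ is a set of rows, $J'$ is a set of columns, and the empty determinant is $1$.

\begin{lemma}
\label{lem:cell}
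Let $x\ge0$ and $\Lambda\ge1$.
\begin{enumerate}
\item[(a)] If $\|f\|_\infty\le1$, then $f*\cK(x)\subseteq t\,\cK(x)$.
\item[(b)] If $y\ge0$ and $y\in\Lambda\cK(x)$, then $V(y)\lesssim\Lambda^tV(x)$.
\item[(c)] $\Lambda\cK(x)$ meets $O(\Lambda^tV(x))$ unit lattice cubes.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (a) holds because $f*(x*g+e)=x*(f*g)+f*e$ and $\sigma_j(x)$ is nondecreasing in $j$. In (b) we have $y_i\le2\Lambda\sigma_i(x)^2$, so $\cB(y)\subseteq2t\Lambda\cB(x)$. Together with (a), this gives $\cK(y)\subseteq3t\Lambda\cK(x)$. In (c), all the cubes lie in $(\Lambda+1)\cK(x)$, since $[-1,1]^t\subseteq\cK(x)$.
\end{IEEEproof}

\section{Scaling molecules with unknown delays}
\label{sec:main}

\subsection{Overview}

Both bounds count how many confusion cells fit in the input space. For the lower bound, we pack cells greedily in a suitable box of inputs. For the upper bound, an entropy argument reduces the problem to the integral of $1/V$, which we estimate through a negative moment of Toeplitz minors. The bounds are combined in Theorem~\ref{thm:main}.

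\subsection{Lower bound}

Given fixed exponents $0<a_0\le\dots\le a_{t-1}\le1$, let $\mathcal{X}$ be the set of integer vectors with
\[
m^{a_j}/(2t)\le x_j\le m^{a_j}/t\quad\text{for all } j.
\]
Each of them uses at most $m$ molecules.

\begin{lemma}
\label{lem:pack}
For large $m$, there is a universal code in $\mathcal{X}$ with error probability at most $t/\log^2m$ and size
\[
M\gtrsim\frac{m^{\sum_ja_j-3n_0/2}}{(\log m)^t\,\max_{x\in\mathcal{X}}V(x)} .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:pack}.
\end{IEEEproof}

\begin{lemma}
\label{lem:ramp}
Let $t\ge2$ and
\begin{equation}
\label{eqn:ramp}
a_j=\min\Big\{1,\ 2\kappa+\frac{j}{\sqrt2\,(t-1)}\Big\}.
\end{equation}
Then $V(x)\lesssim m^{\sum_ja_j-\kappa(t-2)}$ for all $x\in\mathcal{X}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:ramp}.
\end{IEEEproof}

Under (\ref{eqn:ramp}), the first burst has about $m^{0.453}$ molecules. The bursts grow geometrically for a fraction $1-\kappa$ of the session, and then remain of order $m$.

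\subsection{Upper bound}

Let $\pi_0$ be the uniform distribution on a closed axis-parallel cube in the interior of $\cQ$. There is an $\eta>0$ such that, on this cube, every $p_k\ge\eta$ and $\sum_kp_k\le1-\eta$.

\begin{lemma}
\label{lem:entropy}
Under $\pi_0$, every input $x$ satisfies
\begin{equation}
\label{eqn:cond}
H(Y\mid X=x)\ge\log V(x)-O(1).
\end{equation}
Consequently,
\begin{equation}
\label{eqn:integral}
C_{\cQ}(m)\le\log\int_{[1,m+2]^t}\frac{dx}{V(x)}+O(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $x$, and write $H(Y)=H(Y\mid p)+I(p;Y)$.

Condition on $p$, and on which molecules arrived in each slot before $j$. Then $Y_j$ is a sum of $M_j$ independent Bernoulli variables with parameters in $[\eta,1-\eta]$, where $M_j$ counts the molecules released by slot $j$ that have not arrived earlier. By Fourier inversion, each atom of this sum is at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-M_j\eta(1-\eta)(1-\cos\phi)}d\phi\lesssim(1+M_j)^{-1/2}.
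\]
Moreover, $M_j$ stochastically dominates a binomial variable with parameters $\sigma_j^2-1$ and $\eta$, so $E[1/(1+M_j)]\le1/(\eta\sigma_j^2)$. The chain rule and Jensen's inequality give
\begin{equation}
\label{eqn:noise}
H(Y\mid p)\ge\sum_j\log\sigma_j(x)-O(1).
\end{equation}

Next, let $J,J'$ attain the maximum in (\ref{eqn:V}). If $J$ is empty, (\ref{eqn:noise}) already gives (\ref{eqn:cond}). Otherwise let $Z=(x*p)_J$, and let $\bar p$ consist of the entries of $p$ outside $J'$. Then
\begin{align*}
I(p;Y)&\ge I(Z;Y\mid\bar p)\ge h(Z\mid\bar p)-h(Z-Y_J)\\
&\ge\log|\det T(x)_{J,J'}|-\sum_{j\in J}\log\sigma_j(x)-O(1),
\end{align*}
by (\ref{eqn:moments}) and the Gaussian maximum-entropy bound. Adding (\ref{eqn:noise}) proves (\ref{eqn:cond}).

Now let $X$ have any distribution. As in the duality method of \cite{lap03}, we compare the output with a test distribution, here proportional to $1/V(y)$:
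\[
H(Y)\le E[\log V(Y)]+\log\sum_{y\in\{0,\dots,m\}^t}\frac1{V(y)}.
\]
Put $\Lambda=1+\max_j|Y_j-(X*p)_j|/\sigma_j(X)$. Then $E[\Lambda]\le1+t$ and $Y\in\Lambda\cK(X)$. By Lemma~\ref{lem:cell}(b) and (\ref{eqn:cond}),
\[
E[\log V(Y)]\le H(Y\mid X)+O(1).
\]
Finally, every $x\in y+[1,2]^t$ lies in $2\cK(y)$, so $1/V(y)\lesssim1/V(x)$. The sum is therefore at most a constant times the integral in (\ref{eqn:integral}).
\end{IEEEproof}

To estimate the integral we use a single rectangular block of $T(x)$. Fix $0\le s\le t-2$, and put $n=t-1-s$. Let $\Delta(x)$ be the largest absolute value of an $n\times n$ minor of the $(n+1)\times n$ matrix
\begin{equation}
\label{eqn:block}
(x_{j-k})_{s\le j<t,\ 0\le k<n}.
\end{equation}

Let $w$ be a positive log-concave sequence. Call $j$ a \emph{corner} if $j\in\{0,t-1\}$ or $w_j^2\ne w_{j-1}w_{j+1}$. Let $\mathcal{R}(w)$ be the box whose $j$th side is $[w_j,2w_j]$ if $j$ is a corner, and $[0,2w_j]$ otherwise.

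\begin{lemma}
\label{lem:moment}
Let $0<\theta<2$. For every positive log-concave $w$ with $w_s=w_{s+1}=1$,
\[
\int_{\mathcal{R}(w)}\Delta(\xi)^{-\theta}\,d\xi\le C\prod_jw_j,
\]
where $C$ depends only on $t$ and $\theta$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:moment}.
\end{IEEEproof}

We need $\theta$ close to $2$ because an input with a few very small entries also has less noise. H\"older's inequality will offset that gain against the small volume of such inputs.

\begin{lemma}
\label{lem:upper}
For $t\ge3$, we have $d^+\le\kappa(t-1)+1$.
\end{lemma}
\begin{IEEEproof}
Take $s=\lceil2\kappa(t-1)\rceil$. Then $s\le t-2$, and (\ref{eqn:kappa}) gives
\begin{equation}
\label{eqn:schoice}
n-s/2\le s/\sqrt2 .
\end{equation}
A maximal minor of (\ref{eqn:block}) omits one row $j_0\ge s$, and $\sigma_{j_0}\ge\sigma_s$. Hence
\begin{equation}
\label{eqn:VDelta}
V(x)\ge\Delta(x)\prod_{j\le s}x_j^{1/2}.
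\end{equation}

Let $\mu=\log(m+2)$. Cover $[1,m+2]^t$ by the $O(\mu^t)$ boxes $\mathcal{D}=\prod_j[2^{k_j},2^{k_j+1}]$ with integers $0\le k_j\le\mu$, and fix one box. Let $\ell$ be the least concave majorant of the sequence $k$, so that $k_j\le\ell_j\le\mu$. Define
\[
\beta=\ell_{s+1}-\ell_s,\qquad\lambda_j=\ell_s+\beta(j-s),
\]
and let $\ell_*=\min\{\ell_s,\ell_{s+1}\}$.

Substitute $x_j=2^{\lambda_j}\xi_j$, and put $w_j=2^{\ell_j-\lambda_j}$. At each corner of $w$ we have $\ell_j=k_j$, so $\mathcal{D}$ is mapped into $\mathcal{R}(w)$. The minor omitting row $j_0$ scales by $2^{n\ell_s+\beta(t-1-j_0)}$. Since $0\le t-1-j_0\le n$, it follows that $\Delta(x)\ge2^{n\ell_*}\Delta(\xi)$. For $1<\theta<2$, Lemma~\ref{lem:moment} and H\"older's inequality give
\[
\log\int_{\mathcal{D}}\frac{dx}{\Delta(x)}\le\sum_j\Big[\Big(1-\frac1\theta\Big)k_j+\frac{\ell_j}{\theta}\Big]-n\ell_*+O(1).
\]
Using (\ref{eqn:VDelta}) and $0\le\ell_j-k_j\le\mu$, we obtain
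\begin{equation}
\label{eqn:onebox}
\log\int_{\mathcal{D}}\frac{dx}{V(x)}\le\Phi+\Big(\frac1\theta-\frac12\Big)t\mu+O(1),
\end{equation}
where
\[
\Phi=\frac12\sum_{j\le s}\ell_j+\sum_{j>s}(\ell_j-\ell_*).
\]

We claim that $\Phi\le(s+1)\mu/2$. If $\beta\le0$, the second sum is nonpositive and the claim follows. If $\beta>0$, put $y=(\mu-\ell_s)/\beta\ge0$. Concavity gives $\ell_{s-i}\le\mu-\beta(y+i)$ and $\ell_{s+i}-\ell_s\le\beta\min\{i,y\}$. So $\Phi-(s+1)\mu/2$ is at most $\beta$ times
\begin{equation}
\label{eqn:bracket}
\sum_{i=1}^n\min\{i,y\}-\frac{(s+1)y}{2}-\frac{s(s+1)}4 .
\end{equation}
This decreases in $y$ for $y\ge n$, so assume $y\le n$. The sum is then the piecewise linear interpolant, at the integers, of the concave function $(n+\frac12)y-\frac12y^2$. By (\ref{eqn:schoice}), the expression (\ref{eqn:bracket}) is at most
\[
\Big(n-\frac s2\Big)y-\frac{y^2}2-\frac{s^2}4\le-\frac12\Big(y-\frac s{\sqrt2}\Big)^2\le0,
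\]
which proves the claim.

Sum (\ref{eqn:onebox}) over the boxes and apply Lemma~\ref{lem:entropy}. Letting $m\to\infty$ and then $\theta\to2$ gives $d^+\le(s+1)/2\le\kappa(t-1)+1$.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
For every $t\ge3$ and every uncertainty set $\cQ$,
\[
\kappa(t-2)-\frac{3n_0}2\ \le\ d^-\ \le\ d^+\ \le\ \kappa(t-1)+1 .
\]
The lower bound is achieved by universal codes with vanishing error probability. In particular, if $n_0=0$, both pre-logs are within $1$ of $t/(3+\sqrt2)$.
\end{theorem}
\begin{IEEEproof}
Lemmas~\ref{lem:pack} and~\ref{lem:ramp} with (\ref{eqn:fano}) give the lower bound, and Lemma~\ref{lem:upper} gives the upper bound.
\end{IEEEproof}

For comparison, suppose that $p$ is known, with every $p_k>0$ and $\sum_kp_k<1$. Then the pre-log is $t/2$, by a routine argument. For the converse, (\ref{eqn:noise}) still holds and $\sigma_j(Y)\le\sigma_j(X)$, so
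\[
I(X;Y)\le\log\sum_y\prod_j\frac1{\sigma_j(y)}+O(1)\le\frac t2\log m+O(1).
\]
For achievability, use a grid of spacing $\lceil\sqrt m\log m\rceil$ in $[0,m/t]^t$, and decode by inverting the convolution and rounding. Thus, in a long session, not knowing $p$ costs a fraction $1-2\kappa\approx55\%$ of the pre-log, whatever the diameter of $\cQ$.

\section{Short sessions and conventional signalling}
\label{sec:short}

Theorem~\ref{thm:main} leaves an additive gap that does not grow with $t$. For very short sessions we can close it.

\begin{theorem}
\label{thm:short}
Let $\cQ$ be an uncertainty set with $n_0=0$. For $t=1,2,3$ we have $d^-=d^+$, with values $0$, $1/3$ and $1/2$, respectively.
\end{theorem}
\begin{IEEEproof}
For the upper bounds we estimate the integral in (\ref{eqn:integral}). If $t=1$, then $V\ge x_0$, and the integral is $O(\log m)$. If $t=2$, then
\[
V\ge\max\{x_0^2,\ x_0^{1/2}x_1\}\ge x_0x_1^{2/3},
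\]
and the integral is $O(m^{1/3}\log m)$. If $t=3$, put $g=\sqrt{x_0x_2}$. Then
\[
V\ge x_0^{1/2}\max\{1,|x_1^2-g^2|\}\ge x_0^{1/2}\max\{1,g|x_1-g|\}.
\]
Integrating $1/V$ over $x_1$ gives $O(x_0^{-1}x_2^{-1/2}\log m)$, so the full integral is $O(m^{1/2}\log^2m)$.

For the lower bounds, apply Lemma~\ref{lem:pack} with $a=(2/3,1)$ and $a=(1/2,3/4,1)$. The numbers $G_0,\dots,G_t$ in (\ref{eqn:G}) of Appendix~\ref{apx:ramp} are $(\frac13,\frac13,\frac56)$ and $(\frac34,\frac12,\frac58,\frac98)$, respectively. Their minima are $1/3$ and $1/2$.
\end{IEEEproof}

A polynomial growth in burst size, as in (\ref{eqn:ramp}), is necessary for any positive pre-log.

\begin{theorem}
\label{thm:range}
Let $\cQ$ be an uncertainty set and $R\ge1$. Suppose that, with probability one, no entry of $X$ exceeds $R$ times its first nonzero entry. Then, uniformly in $R$,
\[
\inf_\pi I(X;Y)\le t\log R+\log\log m+O(1).
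\]
\end{theorem}
\begin{IEEEproof}
Use $\pi_0$. Let $u$ be the first index with $X_u>0$. The pair $S=(u,\lfloor\log X_u\rfloor)$ takes $O(\log m)$ values, including an extra value for $X=0$, in which case $Y=0$. Given any other value of $S$, the output takes $O((RX_u)^{t-u})$ values. A triangular minor shows that $V(X)\ge X_u^{t-u}$. Now apply (\ref{eqn:cond}) to
\[
I(X;Y)\le H(S)+H(Y\mid S)-H(Y\mid X).
\]
\end{IEEEproof}

Theorem~\ref{thm:range} covers the single-burst code of \cite{eck14}, and every scheme that opens with a pilot of $\Theta(m)$ molecules. All of these have pre-log zero. We have not determined the exact pre-log for $t\ge4$, or shown that $d^-=d^+$ there. Our results also do not address $t$ growing with $m$.

\appendix

\subsection{Proof of Lemma \ref{lem:pack}}
\label{apx:pack}

We first show that every $p\in\cQ$ factors as $p=WU$, where $W$ is monic of degree $r\le n_0$, and the coefficients of $W$ and of $1/U \bmod z^t$ are bounded uniformly over $\cQ$. Any $p^\circ\in\cQ$ equals $z^rU^\circ$ with $r\le n_0$ and $U^\circ(0)\ne0$. Consider $(W,U)\mapsto WU$, for $W$ monic of degree $r$ and $\deg U<t-r$. Its derivative at $(z^r,U^\circ)$ is
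\[
(\delta W,\delta U)\mapsto U^\circ\,\delta W+z^r\,\delta U,
\]
which is invertible because $\deg\delta W<r$ and $U^\circ(0)\neq0$. The inverse function theorem gives the factorization near $p^\circ$, and compactness gives uniform bounds.

Let $\Lambda=\log m$ and $\mathcal{E}(x)=\{x*p:p\in\cQ\}+\Lambda\cB(x)$. By (\ref{eqn:moments}) and Chebyshev's inequality, input $x$ produces an output in $\mathcal{E}(x)$ with probability at least $1-t/\Lambda^2$, for every $p\in\cQ$. It suffices to find many inputs whose sets $\mathcal{E}(x)$ are disjoint.

Fix $x\in\mathcal{X}$. We count the $x'\in\mathcal{X}$ for which $\mathcal{E}(x')$ meets $\mathcal{E}(x)$. Since $\sigma_j\asymp m^{a_j/2}$ throughout $\mathcal{X}$, each such $x'$ satisfies $x'*p'\in C\Lambda\cK(x)$ for some $p'\in\cQ$. Factor $p'=WU$. By Lemma~\ref{lem:cell}(a), after increasing $C$,
\begin{equation}
\label{eqn:xW}
x'*W\in C\Lambda\cK(x).
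\end{equation}
Round the non-leading coefficients of $W$ to multiples of $m^{-1/2}$. This changes entry $j$ of $x'*W$ by $O(m^{a_j-1/2})$, which is $O(\sigma_j(x))$ since $a_j\le1$. So (\ref{eqn:xW}) holds, with a larger $C$, for one of $O(m^{n_0/2})$ polynomials $W$.

Fix such a $W$, of degree $r$. Fix also the last $r$ entries of $x'$, for which there are $O(m^{n_0})$ choices. For $0\le j<t-r$,
\[
(x'*W)_{j+r}=x'_j+\sum_{i=1}^rW_{r-i}\,x'_{j+i}.
\]
By back substitution, the unit cube containing $x'*W$ determines the integer vector $x'$ up to $O(1)$ choices. By Lemma~\ref{lem:cell}(c), the total number of $x'$ is $O(m^{3n_0/2}\Lambda^tV(x))$.

Finally, $|\mathcal{X}|\asymp m^{\sum_ja_j}$. Choosing codewords greedily, as in the Gilbert bound, gives a code of the stated size.

\subsection{Proof of Lemma \ref{lem:ramp}}
\label{apx:ramp}

First let $a_j=\min\{1,\lambda_j\}$, where $\lambda_j=\lambda_0+\beta j$ with $\lambda_0,\beta>0$. Consider a term of (\ref{eqn:V}) with $|J|=t-s$, where now $0\le s\le t$. Expand the determinant and use $x_{j-k}\le m^{\lambda_j-\beta k}$. The term is $O(m^e)$ with
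\[
e=\sum_{j\in J}\lambda_j-\beta\sum_{k\in J'}k+\frac12\sum_{j\notin J}a_j.
\]
Since $\lambda_j-a_j/2$ increases with $j$, the exponent is largest for $J=\{s,\dots,t-1\}$ and $J'=\{0,\dots,t-1-s\}$. The term is therefore $O(m^{\sum_ja_j-G_s})$, where
\begin{equation}
\label{eqn:G}
G_s=\frac12\sum_{j<s}a_j+\sum_{j=s}^{t-1}(a_j-\lambda_s).
\end{equation}
Using $x_{j-k}\le m^{a_j}$ instead, the term is also $O(m^{\sum_ja_j-G'_s})$, where $G'_s=\frac12\sum_{j<s}a_j$.

Now put $\tau=t-1$, $b=1/\sqrt2$ and $a(y)=\min\{1,2\kappa+by\}$, so that (\ref{eqn:ramp}) reads $a_j=a(j/\tau)$. The function $a$ reaches $1$ at $y=1-\kappa$. We show that $\max\{G_s,G_s'\}\ge\kappa(\tau-1)$ for each $s$. Let $y=s/\tau$.

If $y>1-\kappa$, comparison of the sum with an integral gives
\begin{align*}
G'_s&\ge\frac\tau2\int_0^{1-\kappa}a-\frac{1-a(0)}2\\
&=\frac{(1-\kappa)(1+2\kappa)}4\,\tau-\frac{1-2\kappa}2\ge0.28\,(\tau-1),
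\end{align*}
which suffices.

Suppose $y\le1-\kappa$, so that $\lambda_s=a(y)$. The trapezoidal rule is exact for $j\mapsto a(j/\tau)$, except on the unit interval containing the kink, where its error is at most $b/(8\tau)$. Hence
\[
G_s\ge\tau g(y)-\frac{by}4+\frac{b(1-\kappa-y)}2-\frac b{8\tau},
\]
where
\[
g(y)=\frac12\int_0^ya+\int_y^1\big(a-a(y)\big).
\]
We have $g(0)=b(1-\kappa^2)/2$ and $g'(y)=\kappa-b+3by/2$. The identities $1-3\kappa=\sqrt2\,\kappa$ and $7\kappa^2=6\kappa-1$ then give
\[
g(y)=\kappa+\frac{3b}4(y-2\kappa)^2.
\]
With $\delta=y-2\kappa$, we conclude that
\begin{align*}
G_s-\kappa\tau&\ge b\Big(\frac{3\tau\delta^2}4-\frac{3\delta}4+\frac{1-4\kappa}2-\frac1{8\tau}\Big)\\
&\ge-\frac{5b}{16\tau}>-\kappa,
\end{align*}
since $4\kappa<1$ and $5b/16<0.221$.

\subsection{Proof of Lemma \ref{lem:moment}}
\label{apx:moment}

The boxes $\mathcal{R}(w)$ can collapse onto coordinate subspaces, so we need an integrability statement along those subspaces. It is proved in Appendix~\ref{apx:local}.

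\begin{lemma}
\label{lem:local}
Let $0<\theta<2$. Suppose that $x^\circ\in\R^t$ has its first and last nonzero entries at $u$ and $v$, with $u\le s\le v$. Split $x=(x^{\rm in},x^{\rm out})$, where $x^{\rm in}=(x_u,\dots,x_v)$. Then $x^\circ$ has an open neighbourhood $U^{\rm in}\times U^{\rm out}$ such that
\[
\sup_{x^{\rm out}\in U^{\rm out}}\int_{U^{\rm in}}\Delta(x)^{-\theta}\,dx^{\rm in}<\infty .
\]
\end{lemma}

Suppose Lemma~\ref{lem:moment} fails, and take a sequence of $w$ along which the ratio of the integral to $\prod_jw_j$ tends to infinity. Each $w$ is unimodal, with maximum $w_s=w_{s+1}=1$. Passing to a subsequence, we may assume that the set of corners is fixed and that $w\to w^\circ$. The support of $w^\circ$ is an interval $[u,v]$ containing $s$. The index $u$ is a corner, since otherwise $(w_u^\circ)^2=w^\circ_{u-1}w^\circ_{u+1}=0$. The same holds for $v$.

Consider the compact set of $\xi\in[0,2]^t$ that vanish outside $[u,v]$ and satisfy $\xi_u\ge w_u^\circ/2$ and $\xi_v\ge w_v^\circ/2$. Cover it by finitely many neighbourhoods from Lemma~\ref{lem:local}. Far enough along the sequence, their union contains $\mathcal{R}(w)$. Integrating first over $\xi_u,\dots,\xi_v$ gives
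\[
\int_{\mathcal{R}(w)}\Delta^{-\theta}\le C\prod_{j\notin[u,v]}2w_j,
\]
with $C$ fixed along the sequence. The remaining $w_j$ have positive limits, so the ratio is bounded. This is a contradiction.

\subsection{Proof of Lemma \ref{lem:local}}
\label{apx:local}

Let $\cP_d$ be the space of real polynomials of degree at most $d$, and let $L_x(f)$ be the coefficient of $z^{t-1}$ in $x(z)f(z)$. With its rows reversed, (\ref{eqn:block}) is the Hankel matrix of the pairing
\[
(f,g)\mapsto L_x(fg)\quad\text{on }\cP_n\times\cP_{n-1}.
\]
Let $r$ be its rank at $x^\circ$. We have $r\ge1$, since $x^\circ_v$ is an entry. If $r=n$, then $\Delta(x^\circ)>0$ and there is nothing to prove. So let $\nu=n-r\ge1$.

We use Sylvester's theorem on binary forms \cite[Sec.~1.3]{iar99}, in the following form: if the pairing defined by a linear functional $L$ on $\cP_{2n-1}$ has rank $r<n$, then there is a nonzero $q\in\cP_r$ such that $L(qf)=0$ for all $f\in\cP_{2n-1-r}$. Fix such a $q$ for $L_{x^\circ}$.

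We will show that, near $x^\circ$, the matrix reduces to a $(\nu+1)\times\nu$ Hankel matrix whose $2\nu$ entries are independent functions of $x^{\rm in}$.

\emph{Step 1: Independent entries.}
For $\gamma\in\R^{2\nu}$, let $\Delta_\nu(\gamma)$ be the largest absolute value of a maximal minor of $(\gamma_{i+k})_{0\le i\le\nu,\,0\le k<\nu}$. We claim that $\Delta_\nu^{-\theta}$ is locally integrable. Such thresholds are known for generic Hankel matrices \cite{con18}; here is a direct proof of the case we need.

Let $D_l=\det(\gamma_{i+k})_{i,k<l}$ and $\tilde D_l=\det(\gamma_{i+k+1})_{i,k<l}$, with $D_0=\tilde D_0=1$. Then $\Delta_\nu^{-\theta}\le|D_\nu\tilde D_\nu|^{-\theta/2}$. Since $\theta/2<1$, the integral of $|\alpha y+\alpha'|^{-\theta/2}$ over a fixed bounded interval is $O(|\alpha|^{-\theta/2})$, uniformly in $\alpha'$.

Now $\tilde D_\nu$ is affine in $\gamma_{2\nu-1}$ with slope $\tilde D_{\nu-1}$, and $D_\nu$ does not involve this variable. Next, $D_\nu$ is affine in $\gamma_{2\nu-2}$ with slope $D_{\nu-1}$, and $\tilde D_{\nu-1}$ does not involve that variable. Integrating over these two variables replaces $\nu$ by $\nu-1$, and the claim follows by induction.

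\emph{Step 2: Transversality.}
We show that
\begin{equation}
\label{eqn:trans}
\begin{gathered}
\text{if } g\in\cP_{2\nu-1}\text{ and } L_{z^j}(q^2g)=0\text{ for }u\le j\le v,\\
\text{then } g=0 .
\end{gathered}
\end{equation}
In this step write $x$ for $x^\circ$. Dividing $x$ by $z^u$ and subtracting $u$ from $t$, $s$ and $v$ changes neither $n$ nor the functionals involved. So we may assume $x(0)\ne0$ and $\deg x=v\ge s\ge 0$.

By the choice of $q$, the coefficients of $xq$ in degrees $s+1-\nu,\dots,t-1$ vanish. Thus
\[
xq=A+z^tB,
\]
with $\deg A\le s-\nu$ and $\deg B\le v+r-t=v-s-1-\nu$. Here $A\ne0$, since otherwise $z^t$ would divide $q$. Also $B\ne0$, since $\deg(xq)\ge v>s-\nu$.

The hypothesis on $g$ says that $q^2g\equiv F \pmod{z^t}$ for some $F$ of degree at most $t-2-v$. Multiplying by $x$ gives $qgA\equiv xF\pmod{z^t}$. Both sides have degree at most $t-2$, because $r+(2\nu-1)+(s-\nu)=t-2$. They are therefore equal, and so $x$ divides $qgA$.

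As in the proof of the Mason--Stothers theorem, we form a Wronskian:
\[
A\,(xq)'-A'\,xq=z^{t-1}\Psi,
\]
where $\Psi=tAB+z(AB'-A'B)$. The coefficient of $\Psi$ in degree $\deg A+\deg B$ is $t+\deg B-\deg A>0$ times that of $AB$. Hence $\Psi\ne0$, and $\deg\Psi\le v-1-2\nu$. Modulo $x$,
\[
z^{t-1}g\Psi\equiv x'\,qgA\equiv0 .
\]
Since $x(0)\ne0$, it follows that $x$ divides $g\Psi$. But $\deg(g\Psi)\le v-2<\deg x$, so $g=0$. This proves (\ref{eqn:trans}).

\emph{Step 3: Reduction to a smaller Hankel matrix.}
Regard $\cP_d$ as the space of binary forms of degree $d$. Choose a linear change of the two variables after which $q$, suitably scaled, dehomogenizes to a monic polynomial of degree exactly $r$ in a new variable $\zeta$. This change respects products, and alters $\Delta$ by at most a bounded factor. We work with polynomials in $\zeta$ from now on.

The functional $L_{x^\circ}$ vanishes on the multiples of $q$ in $\cP_{2n-1}$. Division by $q$ shows that its pairing still has rank $r$ on $\cP_{r-1}\times\cP_{r-1}$. So $H_x=(L_x(\zeta^{i+k}))_{i,k<r}$ is invertible for $x$ near $x^\circ$. There are then a unique monic $q_x$ of degree $r$ and a unique $\rho_x\in\cP_{r-1}$ such that, for $0\le i<r$,
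\[
L_x(q_x\zeta^i)=0,\qquad L_x(\rho_x\zeta^i)=\mathbf{1}\{i=r-1\}.
\]
Both depend smoothly on $x$, and $q_{x^\circ}=q$.

The following is a step of the classical continued fraction algorithm for moment sequences. Extend $L_x$ from $\cP_{2n-1}$ by zero on higher powers of $\zeta$, and define the formal series
\[
\hat f=\sum_{j\ge0}L_x(f\zeta^j)\,\zeta^{-j-1}.
\]
Write $[\cdot]_+$ for the polynomial part of a series and $[\cdot]_-$ for the rest. Then $\widehat{gf}=[g\hat f]_-$ for polynomials $f,g$. We have $\hat q_x=O(\zeta^{-r-1})$ and $\hat\rho_x=\zeta^{-r}(1+O(\zeta^{-1}))$, so we may write
\[
\Gamma=\hat q_x/\hat\rho_x=\sum_{i\ge0}\gamma_i(x)\,\zeta^{-i-1}.
\]
For $0\le i\le\nu$, the polynomial $f_i=\zeta^iq_x-[\zeta^i\Gamma]_+\,\rho_x$ is monic of degree $r+i$, and
\[
\hat f_i=[\zeta^i\Gamma]_-\,\hat\rho_x=\hat\rho_x\sum_{k\ge0}\gamma_{i+k}\,\zeta^{-k-1}.
\]
Take $1,\dots,\zeta^{r-1},f_0,\dots,f_\nu$ as the basis of $\cP_n$, and the monomials as the basis of $\cP_{n-1}$. The matrix of the pairing becomes
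\[
\begin{pmatrix}H_x&*\\0&(\gamma_{i+k})_{i\le\nu,\,k<\nu}\;S_x\end{pmatrix},
\]
where $S_x$ is a $\nu\times\nu$ triangular matrix with unit diagonal. The change of basis is bounded near $x^\circ$, and $\det H_x$ stays away from zero. So near $x^\circ$,
\begin{equation}
\label{eqn:reduce}
\Delta(x)\ge c_1\,\Delta_\nu(\gamma(x))
\end{equation}
for some $c_1>0$, where $\gamma=(\gamma_0,\dots,\gamma_{2\nu-1})$.

\emph{Step 4: The new entries are independent.}
Let $e_i(x)=L_x(q_x\zeta^{r+i})$ for $0\le i<2\nu$. These functions vanish at $x^\circ$, because $2r+2\nu-1=2n-1$. The vector $\gamma$ is obtained from $e$ by a triangular matrix with unit diagonal that is smooth in $x$. So the derivatives of $\gamma$ and $e$ with respect to $x^{\rm in}$ have the same rank at $x^\circ$.

Let $g_i$ be the quotient of $\zeta^{r+i}$ on division by $q$. The $g_i$ form a basis of $\cP_{2\nu-1}$. The remainder has degree less than $r$, so $e_i(x)=L_x(q_x\,q\,g_i)$. The derivative of $e_i$ at $x^\circ$ in a direction $\delta$ is
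\[
L_\delta(q^2g_i)+L_{x^\circ}(\dot q\,q\,g_i)=L_\delta(q^2g_i),
\]
where $\dot q$ is the derivative of $q_x$ in that direction. By (\ref{eqn:trans}), these $2\nu$ functionals are linearly independent on the directions supported in $[u,v]$.

Hence $\gamma$, together with $x^{\rm out}$ and suitable entries of $x^{\rm in}$, is a smooth coordinate system near $x^\circ$. On a small product neighbourhood, the change of variables in $x^{\rm in}$ has bounded image and Jacobian bounded away from zero, uniformly in $x^{\rm out}$. Lemma~\ref{lem:local} now follows from (\ref{eqn:reduce}) and Step~1.

\end{document}
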